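# Maxmin-Fair Ranking Ex Post: How Far Must an Individual Fall?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maxmin-fair distribution over group-fair rankings minimizes the number of positions that the worst-off individual loses in expectation. We ask how many positions an individual may have to lose in the ranking that is actually drawn. For $n$ individuals, proportional quotas with denominator $q$, and optimal expected loss at most $\lambda$, the worst-case answer is $\Theta(\sqrt{q\lambda n})$ for large $n$. A polynomial-time algorithm attains this bound while keeping exact maxmin-fairness. It needs a regularity condition on the quotas, which holds for instance with two groups or with upper bounds only, and which cannot be dropped. The lower bound applies even to distributions that improve only slightly on the best deterministic ranking.

## 1 Introduction

When a ranking must respect group quotas in every prefix, some people are placed below the position that their scores would earn. García-Soriano and Bonchi [7] proposed to share this loss by a lottery. They compute a distribution over valid rankings that is *maxmin-fair*: it minimizes the largest expected loss, then the second largest, and so on. They recommend it also for decisions taken only once, such as admissions.

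A candidate in such a decision lives with a single draw. The best deterministic ranking at least limits what can happen to her, whereas maxmin-fairness controls only her average.

**Example 1.** In the running example of [7] there are eight candidates, and the men have merit ranks $1,2,4,5$. Each prefix of length $i\ge3$ must contain at least $\lfloor i/2\rfloor$ people of each gender. The best deterministic ranking costs nobody more than $2$ positions. A maxmin-fair distribution costs each man $3/4$ of a position in expectation.

The earliest positions open to the men are $1,2,5,7$, which already cost them $3=4\cdot\frac34$ in total. So every maxmin-fair distribution always gives them exactly these positions. The second man has expected position $2.75$, and must therefore sometimes be placed fifth or lower. He then loses at least $3$ positions.

Thus randomization can make the worst outcome worse. Many distributions have the same expected positions, however, and we may choose the safest. We study *how large a realized loss maxmin-fairness can force*.

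**Paper contributions and roadmap.** Section 3 states the problem and the results.

- We compute in polynomial time a maxmin-fair distribution in which an individual with expected position $x$ is always within $O(\sqrt{q\lambda x}+q\lambda+qt)$ positions of $x$, where $t$ is the number of groups (Section 4). The construction also applies to other value functions.
- We show that the order $\sqrt{q\lambda n}$ is optimal (Section 5). Already for a 50% quota, there are instances where a deterministic ranking costs nobody more than one position and a lottery reduces every expected loss to $0.01$. Yet any lottery that achieves even $0.98$ sometimes moves a person down by $\Omega(\sqrt n)$ positions.
- We show that without regularity, maxmin-fairness can force the third-best candidate into the last position (Appendix A).

We know of no earlier nontrivial bound on the realized loss under a maxmin-fair ranking distribution.

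## 2 Related work

Prefix quotas of the kind used here were studied by Celis et al. [5]. The closest work is [7], which solves the randomized maxmin problem and, for upper bounds, the deterministic one. It compares the two by expected loss. Gorantla et al. [8] bound the worst individual displacement, which they call underranking, for a single deterministic ranking. Wei et al. [15] and Ando and Yokoi [1] look for a single fair ranking close to a given one. Gorantla et al. [9] sample rankings that are individually fair in distribution and always group-fair; their ex-post guarantee concerns groups.

Combining ex-ante and ex-post guarantees is a familiar aim in allocation [2, 4]. The usual guarantee holds up to one object, which says nothing when each person receives exactly one position. Without quotas, our problem is to write a point of a permutahedron as a mixture of nearby vertices. Kletti et al. [12] compute such mixtures with no nearness requirement. In the related setting of martingale couplings, Jourdain and Margheriti [11] bound the average displacement, and Bayraktar and Zhang [3] study a one-sided displacement constraint between two particular uniform laws.

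We borrow three techniques. They are the description of quotas by position windows (see [15]), the counting of tight constraints at a vertex from iterative rounding [13], and the potential functions of one-dimensional martingale theory [6]. The main new ingredient is Lemma 4.2, which bounds how far an individual can move within a face of the polytope of valid rankings.

## 3 Ex-post loss in maxmin-fair ranking

We identify the individuals with their merit ranks $1,\dots,n$. They are partitioned into groups $C_1,\dots,C_t$. A ranking is a bijection $r:[n]\to[n]$, where $r(u)$ is the position of $u$. It is *valid* if
$$L_k(i)\le |\{u\in C_k: r(u)\le i\}|\le U_k(i)\qquad\text{for all } i\in[n],\ k\in[t],$$
where the bounds are given non-negative integers. We assume that the set $\mathcal S$ of valid rankings is non-empty.

The *loss* of $u$ in $r$ is $r(u)-u$. This is the negative of the value function used in the experiments of [7]. The deterministic and randomized optima are
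$$D=\min_{r\in\mathcal S}\max_u\,(r(u)-u),\qquad \lambda^*=\min_F\max_u\ \mathbb E_{r\sim F}[r(u)-u],$$
where $F$ ranges over distributions on $\mathcal S$. Losses sum to zero, so $0\le\lambda^*\le D$.

A distribution is *maxmin-fair* if its vector of expected losses, sorted in decreasing order, is lexicographically smallest. The *drop* of a distribution is the largest loss of any individual in any ranking of its support.

**Problem 1.** Find a maxmin-fair distribution with small drop.

### 3.1 Proportional constraints

**Definition 1.** The constraints are *$q$-proportional* if there are integer multiples $\alpha_k\in[0,1)$ and $\beta_k\in(0,1]$ of $1/q$ such that, for all $i$ and $k$,
$$\alpha_k i-1\le L_k(i)\le\alpha_k i,\qquad \beta_k i\le U_k(i)\le\beta_k i+1.\tag{1}$$
For $H\subseteq[t]$ let $\sigma_H=\sum_{k\in H}\beta_k+\sum_{k\notin H}\alpha_k$. The constraints are *regular* if, whenever $\sigma_H\ge1$, either $\sum_{k\in H}\beta_k\ge1$ or $\alpha_k>0$ for all $k\notin H$.

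The standard choice $L_k(i)=\lfloor\alpha_ki\rfloor$, $U_k(i)=\lceil\beta_ki\rceil$ satisfies (1). Since the bounds are integers, (1) makes them non-decreasing in $i$. Regularity holds in each of these cases:

- there are no lower bounds;
- every $\alpha_k$ is positive;
- there are no upper bounds (all $\beta_k=1$) and $\sum_k\alpha_k<1$.

With two groups, we can replace $U_1(i)$ by $\min\{U_1(i),i-L_2(i)\}$, do the same for $U_2$, and delete the lower bounds. This preserves $\mathcal S$ and $q$-proportionality. So all two-group proportional instances are covered, including Example 1 and the experiments of [7].

### 3.2 Bounds on the drop

**Theorem 3.1.** *For regular $q$-proportional constraints, one can compute in polynomial time a maxmin-fair distribution $F$ with the following property. Let $x_u=\mathbb E_{r\sim F}[r(u)]$. For every $r$ in the support of $F$ and every $u$,*
$$|r(u)-x_u|=O\big(\sqrt{q\lambda^*x_u}+q\lambda^*+qt\big).$$
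*In particular, $F$ has drop $O(\sqrt{q\lambda^*n}+qt)$. The implied constants are absolute.*

Below this scale, randomization may be almost useless.

**Theorem 3.2.** *Fix integers $q\ge2$ and $\Delta\ge1$, and reals $0<\lambda\le\Delta$ and $0<\varepsilon<1$. For every sufficiently large $n$ there is a two-group instance, with the single constraint $U_1(i)=\lceil i/q\rceil$, such that:*

*(a) $D=(q-1)\Delta$;*

*(b) $\lambda^*\le\lambda$;*

*(c) every distribution with drop at most $\varepsilon^{3/2}\sqrt{q\lambda n}/15$ gives some individual an expected loss of at least $(1-\varepsilon)D$.*

Take $\varepsilon=1/2$ and $\Delta>2\lambda$. Then every maxmin-fair distribution has drop at least $\sqrt{q\lambda n}/43$. So the leading term of Theorem 3.1 has the right dependence on all three parameters.

The last result shows that some condition like regularity is needed.

**Theorem 3.3.** *For every $n=5N+1$ with $N\ge2$, there is a four-group instance with $15$-proportional constraints, $D=1$ and $\lambda^*=O(1/n)$, in which every maxmin-fair distribution ranks individual $3$ last with positive probability.*

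For regular constraints with these parameters, Theorem 3.1 would give drop $O(1)$.

## 4 Algorithm

We prove a more general statement. Let $\varphi:(0,\infty)\to\mathbb R$ be continuous and strictly increasing, and measure the loss of $u$ by $\varphi(r(u))-\varphi(u)$. Section 3 is the case $\varphi(i)=i$.

A *grid* is a sequence of reals $0=c_0<c_1<\cdots$ whose *cells* $I_j=(c_{j-1},c_j]$ have lengths $d_j$ with $d_j\le d_{j+1}\le2d_j$. Put $M=1250$.

**Theorem 4.1.** *Let the constraints be regular and $q$-proportional, and let $G$ be any distribution on $\mathcal S$. Put $x_u=\mathbb E_{r\sim G}[\varphi(r(u))]$ and $\lambda=\max_u(x_u-\varphi(u))$. Suppose that a grid satisfies*
$$d_1\ge Mqt,\qquad d_j\big(\varphi(c_j)-\varphi(c_{j-1})\big)\ge Mq\lambda c_j\quad(j\ge2).\tag{2}$$
*Let $B_j=\{u:\varphi^{-1}(x_u)\in I_j\}$. Then some distribution on $\mathcal S$ has the same expectations $x_u$ and is supported on rankings with*
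$$|r(u)-\varphi^{-1}(x_u)|\le7d_j\qquad\text{for all } j \text{ and all } u\in B_j.$$

Let $P$ be the convex hull of the vectors $(\varphi(r(u)))_{u}$ for $r\in\mathcal S$. Let $Q$ be the polytope of all $z\in P$ such that
$$\begin{aligned}
\textstyle\sum_{u\in B_j}z_u&=\textstyle\sum_{u\in B_j}x_u &&(j\ge1),\\
z_u&\le\varphi(c_{j+1}) &&(u\in B_j,\ j\ge1),\\
z_u&\ge\varphi(c_{j-2}) &&(u\in B_j,\ j\ge3).
\end{aligned}\tag{3}$$
Note that $x\in Q$.

> **Algorithm 1: Two-stage decomposition**
> 1. Write $x$ as a convex combination of vertices $z$ of $Q$.
> 2. Write each $z$ as a convex combination of vertices of $P$.
> 3. Return the resulting distribution over valid rankings.

The constraints (3) restrict only expectations. We will show that at a vertex of $Q$ they also restrict every ranking that step 2 can use. An individual can move far only if many others nearby are tied with her, and a vertex of $Q$ allows few ties.

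### 4.1 Long moves require many ties

Fix weights $w\in\mathbb R^n$. Call a valid ranking *optimal* if it minimizes $\sum_uw_u\varphi(r(u))$. The *range* of $u$ is the smallest real interval containing $r(u)$ for all optimal $r$.

**Lemma 4.2.** *Let the constraints be regular and $q$-proportional. Suppose that $v$ has range $[a_1,b_1]$, and that $m$ individuals (including $v$) have weight $w_v$ and a range meeting $[a_1,b_1]$. Then*
$$b_1-a_1\le q(3m+t+1).$$

*Proof.* **Step 1: slots.** Create a slot $(k,j)$ for each group $k$ and each $1\le j\le|C_k|$. Its *weight* is the $j$-th largest weight in $C_k$. Its *release* is $\rho=\min\{i:U_k(i)\ge j\}$. Its *deadline* is $\delta=\min\{i:L_k(i)\ge j\}$, or $n$ if there is no such $i$. Its *window* is $[\rho,\delta]$.

In a valid ranking, the $j$-th member of $C_k$ to appear lies in the window of $(k,j)$, and we say that she occupies this slot. In an optimal ranking she has the slot's weight, because swaps within a group preserve validity.

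Conversely, consider any perfect matching of slots to positions in their windows. It places between $L_k(i)$ and $U_k(i)$ slots of group $k$ in the top $i$, so it gives a valid ranking of the same cost. Hence optimal rankings give minimum-cost matchings.

By assignment duality there are prices $p_i$ such that, in every optimal ranking, each slot $s$ is at a position minimizing $w_s\varphi(i)+p_i$ over its window. Adding two such inequalities gives the following rule.

> **Exchange rule.** Suppose that slot $s$ is at $i$ in one optimal ranking, and slot $s'$ is at $i'>i$ in a possibly different one. If $\delta(s)\ge i'$ and $\rho(s')\le i$, then $w_s\ge w_{s'}$.

**Step 2: trimming the range.** Let $\theta=w_v$ and $v\in C_k$. Suppose that $v$ occupies $s=(k,j)$ at position $a_1$ in one optimal ranking, and $s'=(k,j')$ at position $b_1$ in another. All members of $C_k$ with weight $\theta$ have the same range, so $j'\le j+m-1$. Put
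$$a_0=\max\{a_1,\rho(s')\},\qquad b_0=\min\{b_1,\delta(s)\}.$$
Releases and deadlines are at most $n$, so the bounds on them below are trivial whenever an argument of $U$ or $L$ exceeds $n$.

By (1), $U_k(a_1+qm)\ge U_k(a_1)+m-1\ge j'$. Hence $a_0\le a_1+qm$.

If $\delta(s)<b_1$, then $L_k(\delta(s))\ge j$, so $\alpha_k\ge1/q$. Then (1) gives $L_k(\delta(s)+qm)\ge j'$, and so $b_1\le\delta(s')\le\delta(s)+qm$. Thus $b_1\le b_0+qm$ in all cases.

It remains to prove
$$b_0-a_0\le q(m+t)+1,\tag{4}$$
and we may assume $a_0<b_0$.

**Step 3: choosing an interval.** Let $a$ be the largest position $\le a_0$ at which some optimal ranking has a slot with weight $\le\theta$ and deadline $\ge b_0$. Let $b$ be the smallest position $\ge b_0$ at which some optimal ranking has a slot with weight $\ge\theta$ and release $\le a_0$. The slots $s$ and $s'$ show that both exist, with $a_1\le a$ and $b\le b_1$.

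Call the witnessing slots $s_a$ and $s_b$, and fix an optimal ranking $r$ with $s_a$ at $a$. Call a slot *heavy* if its weight exceeds $\theta$, and *light* if its weight is below $\theta$. Consider the slot that $r$ places at a position $i$ with $a<i<b$.

- *If it is heavy, its release exceeds $a$.* For $i\le b_0$ this follows from the exchange rule with $s_a$. For $i>b_0$ it follows from the minimality of $b$.
- *If it is light, its deadline is below $b$.* For $i\ge a_0$ this follows from the exchange rule with $s_b$. For $i<a_0$ it follows from the maximality of $a$.

**Step 4: counting.** Let $N_h(i)$ be the number of members of $C_h$ in the top $i$ of $r$. Let $H$ be the set of groups with a heavy slot strictly between $a$ and $b$ in $r$.

For $h\in H$, the first slot of group $h$ after position $a$ is heavy and precedes $b$. Its release therefore exceeds $a$, which gives
$$N_h(a)\ge U_h(a)\ge\beta_ha\qquad(h\in H).\tag{5}$$
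Let $g$ be the group of $s_a$. Its later slots are not heavy, so $g\notin H$. Summing (5) now gives $a\sum_{h\in H}\beta_h\le a-1$, and hence $\sum_{h\in H}\beta_h<1$.

*Suppose that $\sigma_H<1$,* so that $\sigma_H\le1-1/q$. Consider the $\ell=b-a-1$ positions strictly between $a$ and $b$.

- By (1) and (5), a group $h\in H$ holds at most $\beta_h\ell+1$ of them.
- A group $h\notin H$ has no heavy slots there. Its light slots there have indices in $(N_h(a),L_h(b-1)]$, so by (1) there are at most $\alpha_h\ell+1$ of them.
- At most $m$ of the positions hold a slot of weight $\theta$.

Thus $\ell\le\sigma_H\ell+t+m$, and so $\ell\le q(m+t)$. This proves (4).

*Suppose that $\sigma_H\ge1$.* Regularity gives $\alpha_g\ge1/q$. In the identity $\sum_hN_h(a)=a$, use (5) for $h\in H$, and use $N_h(a)\ge\alpha_ha-1$ for the other $h\ne g$. We obtain
$$N_g(a)\le\alpha_ga+t-1\le L_g(a+qt).$$
Since $s_a=(g,N_g(a))$, we have $b_0\le\delta(s_a)\le a+qt\le a_0+qt$. This again proves (4). ∎

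### 4.2 Proof of Theorem 4.1

Fix a vertex $z$ of $Q$, and let $\Phi$ be the smallest face of $P$ containing $z$. Every ranking used to decompose $z$ lies in $\Phi$.

Let $W$ be the cone of weight vectors that are minimized over $P$ at every point of $\Phi$. The span of $W$ is the orthogonal complement of the directions of $\Phi$. Choose $w$ in the relative interior of $W$, avoiding each hyperplane $\{w_u=w_v\}$ that does not contain $W$. Then:

- the optimal rankings for $w$ are exactly those in $\Phi$;
- if $w_u=w_v$, then $\mathbf e_u-\mathbf e_v$ is orthogonal to $W$, so $z\pm\eta(\mathbf e_u-\mathbf e_v)\in P$ for small $\eta>0$.

**Lemma 4.3.** *At most $4d_j/(Mq)$ members of $B_j$ share any one weight.*

*Proof.* Fix $i\ge1$, and let $y=\varphi(c_i)$ and $T=B_1\cup\dots\cup B_i=\{u:x_u\le y\}$. We claim that
$$\sum_{u\in T}(z_u-y)^++\sum_{u\notin T}(y-z_u)^+\le\lambda c_i.\tag{6}$$
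The left side equals $\sum_u(y-z_u)^++\sum_{u\in T}(z_u-y)$. The first sum is convex in $z$ and equals $\sum_u(y-\varphi(u))^+$ at every ranking. By (3), the second sum equals $-\sum_u(y-x_u)^+$. So the left side of (6) is at most
$$\sum_u\big[(y-\varphi(u))^+-(y-x_u)^+\big].$$
Since $\lambda\ge0$, each term is at most $\lambda$, and the terms with $u\ge c_i$ are non-positive. This proves (6).

By (6) with $i=j$, together with (2), at most $d_{j+1}/(Mq)$ members of $B_j$ attain their upper bound in (3). For $j\ge3$, taking $i=j-1$ shows that at most $d_{j-1}/(Mq)$ attain their lower bound.

No two of the other members $u,v$ of $B_j$ have equal weight. Otherwise $z\pm\eta(\mathbf e_u-\mathbf e_v)\in Q$ for small $\eta$, although $z$ is a vertex. The lemma follows from $d_{j+1}\le2d_j$, $d_{j-1}\le d_j$ and $1\le d_j/(Mq)$. ∎

Put $\zeta_u=\varphi^{-1}(z_u)$, which lies in the range of $u$. By (3),
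$$u\in B_j\ \Longrightarrow\ \zeta_u\in I_{j-2}\cup\dots\cup I_{j+1},\tag{7}$$
where cells with index below $1$ are empty.

Call an individual *wide* if her range contains a whole cell. The range of anyone else meets at most two consecutive cells. We claim that nobody is wide.

Suppose otherwise. Let $v$ be a wide individual whose range $[a,b]$ has the largest length $\ell$ among wide individuals. Then $\ell\ge d_1\ge Mqt$. Let $I_g,\dots,I_h$ be the cells contained in $J=[a-\ell,b+\ell]$. There is at least one, and their total length is at most $3\ell$. Moreover, $J$ meets only cells with indices in $[g-1,h+1]$.

Consider any $u$ whose range meets $[a,b]$. If $u$ is wide, her range lies in $J$. If not, it meets at most two consecutive cells, one of which meets $J$. In both cases $\zeta_u$ lies in a cell with index in $[g-2,h+2]$. By (7), $u\in B_j$ for some $j\in[g-3,h+4]$. The cells with these indices have total length at most
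$$3d_g+3\ell+(2+4+8+16)d_h\le102\,\ell.$$
By Lemma 4.3, the number $m$ of such $u$ with weight $w_v$ is at most $408\,\ell/(Mq)$. Lemma 4.2 now gives
$$\ell\le q(3m+t+1)\le\frac{1224\,\ell}{M}+\frac{2\ell}{M}<\ell,$$
a contradiction.

So nobody is wide. If $u\in B_j$ and $r$ lies in $\Phi$, then (7) places $r(u)$ in $I_{j-3}\cup\dots\cup I_{j+2}$. Since $\varphi^{-1}(x_u)\in I_j$,
$$|r(u)-\varphi^{-1}(x_u)|\le\max\{4d_j,\ d_j+d_{j+1}+d_{j+2}\}\le7d_j.\qquad∎$$

### 4.3 Proof of Theorem 3.1

A maxmin-fair distribution $G$ can be computed in polynomial time [7, Section 4]. Apply Theorem 4.1 to it with $\varphi(i)=i$ and
$$c_j=\kappa j^2+\mu j,\qquad \kappa=Mq\lambda^*,\qquad \mu=\kappa+Mqt.$$
Then $d_j=\kappa(2j-1)+\mu$, so $d_1\ge Mqt$ and $d_j\le d_{j+1}\le2d_j$. Also $d_j^2\ge\kappa j(\kappa j+\mu)=\kappa c_j$. Hence (2) holds.

The new distribution has the same expected positions as $G$, so it is maxmin-fair. For $u\in B_j$ we have $\kappa(j-1)^2\le x_u$. Therefore
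$$|r(u)-x_u|\le7d_j\le14\sqrt{\kappa x_u}+14\kappa+7Mqt.$$
The bound on the drop follows from $x_u\le\min\{n,u+\lambda^*\}$. Indeed, $q\lambda^*\le\sqrt{q\lambda^*n}$ when $q\lambda^*\le n$, and otherwise the bound is trivial.

For the running time we use two results of [10, Chapter 6] on rational polytopes whose vertices have polynomial encoding length. Linear optimization and separation are polynomially equivalent. Either one suffices to write a given rational point of the polytope as a convex combination of vertices in polynomial time.

Optimization over $P$ is the assignment problem in Step 1 of Lemma 4.2. The polytope $Q$ adds $O(n)$ explicit constraints to $P$. So both stages of Algorithm 1 take polynomial time. ∎

Theorem 4.1 also covers the logarithmic value function suggested in [7]. There it bounds the ratio $r(u)/u$, which is the underranking of [8].

**Corollary 4.4.** *Let the constraints be regular and $q$-proportional, and let the loss be $\ln(r(u)/u)$. Suppose that the optimal expected loss $\lambda$ satisfies $\eta:=\sqrt{Mq\lambda}\le1/2$. Then some maxmin-fair distribution always satisfies*
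$$r(u)\le e^\lambda(1+14\eta)\,u+7Mqt\qquad\text{for all }u.$$

*Proof.* Take $\varphi=\ln$ and $d_j=Mqt+2\eta c_{j-1}$. Then $d_{j+1}=(1+2\eta)d_j$ and $\eta c_j\le d_j$. Since $\ln(c_j/c_{j-1})\ge d_j/c_j$, condition (2) holds. For $u\in B_j$ we have $c_{j-1}<e^{x_u}\le e^\lambda u$, and Theorem 4.1 gives the claim. ∎

## 5 Comparison with the deterministic optimum

We now prove Theorem 3.2. To construct good lotteries, we choose the positions of each group and shuffle its members among them. This uses a standard fact on weak majorization [14].

**Lemma 5.1.** *Let $y_1\le\dots\le y_m$ and $e_1\le\dots\le e_m$ satisfy $\sum_{i\le j}(y_i-e_i)\le\lambda j$ for all $j$. Then there is a random permutation $\pi$ with $\mathbb E[y_{\pi(j)}]\le e_j+\lambda$ for all $j$.*

*Proof.* Otherwise, separation gives $w\ge0$ with $\sum_jw_jy_{\pi(j)}>\sum_jw_j(e_j+\lambda)$ for every $\pi$. Let $w'$ be $w$ sorted in decreasing order. Summation by parts and the rearrangement inequality give
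$$\sum_jw'_jy_j\le\sum_jw'_j(e_j+\lambda)\le\sum_jw_j(e_j+\lambda),$$
a contradiction. ∎

In our instance, the capped group alternately leaves part of its quota unused and then slightly exceeds it for a long stretch. The unused places can compensate the members in that stretch, but only if the members just before it sometimes fall far.

*Proof of Theorem 3.2.* All asymptotics are for $n\to\infty$. Put
$$m=\lfloor n/q\rfloor,\quad a=\lceil\varepsilon m/4\rceil,\quad K=\lfloor\sqrt{2\lambda a}\rfloor,\quad A=K(K-1)/2\le\lambda a.$$
A *gadget* is an integer sequence with two parts:

- a *ramp* $-(K-1),\dots,-1,0$, whose sum is $-A$;
- positive terms $1,2,\dots,\Delta,\Delta,\Delta,\dots$, continued until their sum reaches $A$, with the last term reduced if necessary to make the sum exactly $A$.

For large $n$ the gadget contains the term $\Delta$. Its length is $\Gamma=(1+o(1))A/\Delta\le(1+o(1))a$.

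Let $h_1,\dots,h_{m'}$ consist of $a$ zeros followed by $N=\lfloor(m-a)/\Gamma\rfloor$ gadgets. Then $m'\le m$, all partial sums of $h$ lie in $[-A,0]$, and
$$NA/\Delta=(1+o(1))N\Gamma\ge(1-\varepsilon/2-o(1))\,m.\tag{8}$$

A ranking is valid exactly when, for each $j$, the $j$-th member of $C_1$ to appear has position at least $\rho_j=q(j-1)+1$. Let $C_1$ consist of the individuals
$$e_j=\rho_j-(q-1)h_j\qquad(1\le j\le m').$$
These are strictly increasing because $h_{j+1}\le h_j+1$. They lie in $[n]$ because $e_1=1$ and $e_{m'}\le\rho_{m'}\le n$. The remaining individuals $e'_1<e'_2<\cdots$ form $C_2$.

**(a)** Place $e_j$ at $\max\{e_j,\rho_j\}$, and fill the other positions with $C_2$ in merit order. This ranking is valid. Nobody in $C_2$ moves down, and nobody in $C_1$ loses more than $(q-1)\Delta$.

Conversely, take $j$ with $h_j=\Delta$. In any valid ranking, one of $e_1,\dots,e_j$ has position at least $\rho_j$. She loses at least $(q-1)\Delta$.

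**(b)** Give $C_1$ the positions $\rho_1,\dots,\rho_{m'}$, and give $C_2$ the remaining positions $y_1<y_2<\cdots$. The partial sums of $\rho_j-e_j$ are non-positive. So Lemma 5.1 shuffles $C_1$ with no positive expected loss.

For $C_2$, fix $j$ and let $k=y_j-j$. The numbers $y_1,\dots,y_j,\rho_1,\dots,\rho_k$ are exactly $1,\dots,j+k$. Their sum is at most that of the distinct positive integers $e'_1,\dots,e'_j,e_1,\dots,e_k$. Hence
$$\sum_{i\le j}(y_i-e'_i)\le-(q-1)\sum_{i\le k}h_i.$$
If $k\le a$, the right side is zero. If $k>a$, then $j\ge(q-1)a$, and the right side is at most $(q-1)A\le\lambda j$. So Lemma 5.1 shuffles $C_2$ with expected losses at most $\lambda$.

**(c)** Let $r$ be a valid ranking in which nobody loses more than $\Lambda$. Say that $e_j$ is the $\pi(j)$-th member of $C_1$ to appear in $r$, so that $r(e_j)\ge\rho_{\pi(j)}$.

Let $R$ be the index set of one ramp, with last index $p$. Since $e_p=\rho_p$, every $j\in R$ satisfies $\rho_{\pi(j)}\le r(e_j)\le\rho_p+\Lambda$. These $K$ numbers $\rho_{\pi(j)}$ are distinct and congruent modulo $q$, so
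$$\sum_{j\in R}\rho_{\pi(j)}\le\sum_{i=0}^{K-1}(\rho_p+\Lambda-qi)=\sum_{j\in R}\rho_j+K\Lambda.$$
Let $X$ be the set of indices outside all ramps. Since $\pi$ is a permutation,
$$\sum_{j\in X}(r(e_j)-e_j)\ge\sum_{j\in X}(\rho_j-e_j)-NK\Lambda=N\big((q-1)A-K\Lambda\big).$$

Take $\Lambda=\varepsilon(q-1)(K-1)/5$. The right side becomes $(1-2\varepsilon/5)(q-1)NA$. By (8) and $|X|\le m$, the average loss over $X$ is at least
$$(1-2\varepsilon/5)(1-\varepsilon/2-o(1))D\ge(1-\varepsilon)D.$$
This holds for every ranking in the support of a distribution with drop at most $\Lambda$. So under such a distribution, someone has expected loss at least $(1-\varepsilon)D$.

Finally, $q-1\ge q/2$ gives
$$\Lambda\ge(1-o(1))\,\frac{\varepsilon^{3/2}\sqrt{q\lambda n}}{10\sqrt2},$$
and $10\sqrt2<15$. ∎

## 6 Conclusions

Under regular proportional quotas, the realized loss that maxmin-fairness can force is of order $\sqrt{q\lambda n}$. For fixed quotas and bounded expected loss, nobody need fall by more than a vanishing fraction of the list. On the other hand, the fall cannot be bounded in terms of the deterministic optimum alone, so the gain from randomization can carry a real risk for individuals.

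Our constants are large and have not been optimized. We leave open the sharp constant for two groups, and the complexity of finding the maxmin-fair distribution of smallest drop for a given instance.

## A Appendix

### A.1 Proof of Theorem 3.3

**The instance.** There are four groups $\mathsf A,\mathsf B,\mathsf C,\mathsf E$. The top $i$ positions may contain at most $\lceil2i/3\rceil$ members of $\mathsf B$. They must contain at least $\lfloor i/5\rfloor$ members of each of $\mathsf C$ and $\mathsf E$. Regularity fails for $H=\{\mathsf B\}$.

Consider the two group patterns
$$\omega_0=\mathsf{BBACE}\,(\mathsf{BBBCE})^{N-1}\,\mathsf B,\qquad \omega_1=\mathsf{BBCBE}\,(\mathsf{BBBCE})^{N-1}\,\mathsf A.$$
Both satisfy the lower bounds. The pattern $\omega_1$ satisfies the upper bound in its first five positions. It also satisfies it later, because $3p+h\le\lceil2(5p+h)/3\rceil$ for $p\ge1$ and $1\le h\le3$. The $j$-th $\mathsf B$ comes no earlier in $\omega_0$ than in $\omega_1$, so $\omega_0$ is valid too.

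Let the merit order be $\omega_0$ with its last two entries swapped. It violates the lower bound for $\mathsf E$ at position $5N$, so $D=1$. Individual $3$ is the only member of $\mathsf A$, and $|\mathsf B|=3N$.

**A good distribution.** Define $\lambda_0$ and $\gamma$ by
$$\lambda_0\Big(3N+1-\frac1{n-3}\Big)=1,\qquad \gamma=\frac{\lambda_0}{n-3}.$$
Use $\omega_1$ with probability $\gamma$, and $\omega_0$ otherwise. Keep $\mathsf C$ and $\mathsf E$ in merit order, so that their members never move down. Individual $3$ has expected loss $\gamma(n-3)=\lambda_0$.

For $j<3N$, the $j$-th position given to $\mathsf B$ is never later than the merit rank of its $j$-th member. The total expected loss of $\mathsf B$ is $1-\gamma(n-4)=3N\lambda_0$. Apply Lemma 5.1 to the expected positions, and shuffle $\mathsf B$ independently of the pattern. Each member then has expected loss at most $\lambda_0$. Hence $\lambda^*\le\lambda_0=O(1/n)$.

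**The last position is forced.** Let $Z=\mathsf A\cup\mathsf B$. In a valid ranking, the top $5p$ positions contain at most $3p$ members of $Z$, for $0\le p\le N$. So for $1\le h\le3$, the $(3p+h)$-th member of $Z$ has position at least $5p+h$. These are the positions of $Z$ in $\omega_0$, so the total loss of $Z$ is at least $1$.

If individual $3$ is outside the top three, the cap on $\mathsf B$ pushes the third member of $Z$ to position $4$ or later. The total loss of $Z$ is then at least $2$.

Take a maxmin-fair distribution. Let $\ell\le\lambda_0$ be the expected loss of individual $3$, and let $\tau$ be the probability that she is outside the top three. The preceding bounds give
$$1+\tau\le3N\lambda_0+\ell.$$
If she is never last, then $\ell\le\tau(n-4)$. It follows that
$$1\le3N\lambda_0+\ell\Big(1-\frac1{n-4}\Big)\le\lambda_0\Big(3N+1-\frac1{n-4}\Big)<1,$$
a contradiction. ∎
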